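# PAIRS: Perfect Arrival Inferences Remain Scarce in Sparse Preferential Attachment Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A pair of nodes in a randomly relabeled preferential attachment graph is *perfect* if the graph determines which of the two arrived first. Magner, Sreedharan, Grama and Szpankowski showed that, for $n$ nodes and a fixed number $m$ of edges per arrival, the number of perfect pairs is with high probability $\Omega(n\log n)$ and $o(n^2)$, and is $O(n\log n)$ when $m=1$. We give a short, self-contained proof in which all three bounds come from one linear recursion. The recursion also gives explicit constants. With high probability, the count is at least $(1/2-o(1))\,n\log n$ for every $m$, and the constant $1/2$ is exact for $m=1$. For $m\ge2$, the expected count is at most $3n^{2m/(m+1)}$, which gives the polynomial saving that those authors conjectured for fixed $m$.

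**Keywords.** Preferential attachment graphs, arrival order, perfect pairs, descendants

## 1 INTRODUCTION

A snapshot of a growing network retains only part of its history. For some pairs of nodes, every history consistent with the snapshot has the same node arriving first. The number of these *perfect pairs* limits what an estimator can report if it must never be wrong. Magner, Sreedharan, Grama and Szpankowski [7] studied this number in the following model.

**Barabási-Albert model.** The model $\mathcal{PA}(n,m)$ is a version of that of [1]. The graph $G_1$ consists of vertex $1$ and $m$ loops, each contributing $2$ to its degree. For $t=2,\dots,n$, the graph $G_t$ is obtained by joining a new vertex $t$ to vertices $c_1(t),\dots,c_m(t)$ of $G_{t-1}$. Given all earlier choices, these are independent, with

$$\Pr[c_i(t)=v\mid \text{earlier choices}]=\frac{\deg_{t-1}(v)}{2m(t-1)}. \tag{1}$$

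Repeated choices give parallel edges. We write $G=G_n$ and $[n]=\{1,\dots,n\}$, and all logarithms are natural.

The principal result on perfect pairs is Theorem 5.1 of [7]. It states that, for fixed $m\ge1$, their number is with high probability $\Omega(n\log n)$ and $o(n^2)$, uniformly in $m$. For $m=1$, it also gives an upper bound $O(n\log n)$ with a computable constant. The theorem rests on a description of perfect pairs by directed paths [7, Theorem 3.5].

**Our Contributions.** We prove both theorems directly from the definition of the model.

- We obtain the description by directed paths from a degree count, without analyzing the Peeling algorithm of [7] (Theorem 3.1).
- We derive all the bounds of [7, Theorem 5.1] from one identity for degree-weighted averages (Lemma 4.1), applied twice. Beyond this identity, we use only the inequalities of Markov and Cauchy–Schwarz.
- Our constants do not depend on $m$. The lower bound is uniform over all $m$, and the $o(n^2)$ bound is uniform over any range $m\le M(n)=o(\log n)$. For fixed $m\ge2$, we also obtain the bound $O(n^{1+\delta(m)})$ with $\delta(m)<1$ conjectured in [7, Section 5.1].

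**Prior Related Work.** The proof sketched in [7] relies on several outside results. Its upper bound uses a structural proposition of Łuczak, Magner and Szpankowski [6] and, for $m=1$, the logarithmic height of the tree. Its lower bound uses results on additive tree functionals [9] and a correspondence between $\mathcal{PA}(n,m)$ and $\mathcal{PA}(nm,1)$. We keep from [7] the plan of counting descendants and comparing with a total path length, but need none of these inputs.

The closest later work is by Janson and Lo [5]. For fixed $m\ge2$, in the variant where degrees are updated after each edge, they find the limit law and moment asymptotics of the number of descendants of the last vertex. Their proof uses a Pólya urn representation together with the methods of Janson [4] for uniform attachment. Their result is much finer than our upper bound, and the exponent $(m-1)/(m+1)$ that appears below is theirs. Burghart [2] gives another derivation of the mean for uniform attachment.

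Two further ideas have precedents. First, bounding descendants by ignoring collisions between paths is the idea behind [4, Lemma 2.2], and first-moment path counts also appear in [6]. Second, for preferential attachment trees, the mean path length is due to Mahmoud [8], and the representation of depth as a sum of independent Bernoulli variables is due to Dobrow and Smythe [3]. Lemma 4.1 extends the standard recursion for the profile polynomial of such trees (see [10, Section 2.2]) to arbitrary $m$ and to statistics other than depth. Our contribution is the observation that this one recursion proves the whole theorem.

## 2 PROBLEM FORMULATION

An observer sees $\pi(G)$, where $\pi$ is a uniformly random permutation of $[n]$ independent of $G$. For a multigraph $H$ on $[n]$, let $\Gamma(H)$ be the set of permutations $\sigma$ such that $\sigma(H)$ has positive probability under $\mathcal{PA}(n,m)$. These are the possible assignments of arrival times to the vertices of $H$.

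Following [7], an ordered pair $(u,v)$ of distinct vertices is *perfect* for $H$ if $\sigma(u)<\sigma(v)$ for every $\sigma\in\Gamma(H)$. For $\Gamma(H)\neq\emptyset$, this is the same as

$$\Pr[\pi^{-1}(u)<\pi^{-1}(v)\mid\pi(G)=H]=1,$$

since the conditional probability that $\pi^{-1}=\sigma$ is proportional to $\Pr[G=\sigma(H)]$.

Let $X_n$ be the number of perfect pairs for $\pi(G)$. It is unchanged by relabeling, so we may compute it in $G$.

## 3 MAIN RESULTS

We first turn the inference question into a question about reachability, and then state the bounds on $X_n$.

### 3.1 Perfect pairs and directed paths

For $\sigma\in\Gamma(H)$, let $D_\sigma$ be the directed graph obtained from $H$ by discarding loops and directing each edge toward the endpoint with the smaller value of $\sigma$.

**Theorem 3.1 (Perfect pairs are reachable pairs).** *Suppose that $\Gamma(H)\ne\emptyset$. Then $D_\sigma$ is the same directed graph $\mathrm{Dir}(H)$ for all $\sigma\in\Gamma(H)$. A pair $(u,v)$ of distinct vertices is perfect if and only if $\mathrm{Dir}(H)$ has a directed path from $v$ to $u$.*

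*Proof.* Let $r$ be the vertex of $H$ that carries the $m$ loops. Every probability in (1) is positive. Hence a permutation belongs to $\Gamma(H)$ exactly when it puts $r$ first and gives every other vertex $m$ edges to earlier vertices.

In particular, for $\sigma,\sigma'\in\Gamma(H)$, each vertex has the same out-degree in $D_\sigma$ as in $D_{\sigma'}$. Consider the edges of $D_\sigma$ that are reversed in $D_{\sigma'}$. At every vertex, as many of these enter as leave. If there were any, we could therefore walk along them forever. This is impossible, because $\sigma$ decreases at each step. Thus $D_\sigma=D_{\sigma'}$.

If there is a directed path from $v$ to $u$, then every $\sigma\in\Gamma(H)$ decreases along it, so $(u,v)$ is perfect.

Otherwise, let $R$ be the set of vertices reachable from $v$, including $v$. It contains the unique sink $r$, and it does not contain $u$. Fix $\sigma\in\Gamma(H)$. List the vertices of $R$ first and the others afterwards, keeping the order $\sigma$ within each group. No edge leaves $R$, so all edges still point to earlier vertices, and $r$ is still first. This order belongs to $\Gamma(H)$ and puts $v$ before $u$. Hence $(u,v)$ is not perfect. □

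The comparison of two orientations with equal out-degrees is a standard argument, and the idea of listing $R$ first is from [7].

The identity permutation belongs to $\Gamma(G)$, so the edges of $\mathrm{Dir}(G)$ are $t\to c_i(t)$. Let $R(v)$ be the set of vertices reachable from $v$ in $\mathrm{Dir}(G)$, including $v$. Theorem 3.1 gives

$$X_n=\sum_{v=1}^n\bigl(|R(v)|-1\bigr). \tag{2}$$

### 3.2 Counting perfect pairs

**Theorem 3.2 (Bounds on the number of perfect pairs).** *Let $n\ge2$ and $\varepsilon>0$.*

*(a) For every $m\ge2$,*
$$\mathbb E[X_n]\le 3\,n^{2m/(m+1)}.$$

*(b) For every $m\ge1$,*
$$\Pr\bigl[X_n<(\tfrac12-\varepsilon)\,n\log n\bigr]\le\frac{2}{\varepsilon\sqrt{\log n}}.$$

*(c) For $m=1$,*
$$\Pr\bigl[\,|X_n-\tfrac12 n\log n|>\varepsilon\, n\log n\bigr]\le\frac{2}{\varepsilon\sqrt{\log n}}.$$

The proof is in Section 4. Theorem 5.1 of [7] follows at once, in the following form.

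**Corollary 3.3 (High-probability bounds).** *Fix $\varepsilon>0$, and let $1\le M=M(n)=o(\log n)$. Then*

$$(\tfrac12-\varepsilon)\,n\log n\;\le\;X_n\;\le\;n^{2-1/(M+1)}=o(n^2)$$

*with probability $1-o(1)$, uniformly over $1\le m\le M$. For $m=1$, we have $X_n/(n\log n)\to1/2$ in probability.*

*Proof.* The lower bound is (b), and the last claim is (c). For $2\le m\le M$, part (a) and Markov's inequality show that the upper bound fails with probability at most $3n^{-1/(M+1)}=o(1)$. For $m=1$, part (c) gives $X_n\le n\log n\le n^{3/2}$ with high probability. □

For fixed $m\ge2$ and any $\delta>(m-1)/(m+1)$, part (a) and Markov's inequality likewise give $X_n\le n^{1+\delta}$ with high probability. This is the bound conjectured in [7].

**Remark 1.** *The theorem in [7] concerns fixed $m$. Taking $M\to\infty$ in Corollary 3.3 gives a single $o(n^2)$ bound that serves every fixed $m$. If $m$ is allowed to grow, some restriction on it is necessary. Indeed, vertex $t+1$ fails to choose vertex $t$ with probability at most $(1-\frac1{2t})^m\le e^{-m/(2n)}$. So for $m\ge4n\log n$, the path $n\to n-1\to\dots\to1$ is present with probability at least $1-1/n$, and then $X_n=\binom n2$.*

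## 4 ANALYSIS AND PROOFS

### 4.1 A recursion for degree-weighted averages

Call real random variables $f(1),\dots,f(n)$ an *arrival statistic* if each $f(v)$ is determined by the choices made up to and including time $v$. For such an $f$, put

$$a_t=\frac1{2mt}\,\mathbb E\Bigl[\sum_{v\le t}\deg_t(v)f(v)\Bigr].$$

**Lemma 4.1 (Averaging identity).** *For every arrival statistic $f$, every $2\le t\le n$ and every $1\le i\le m$,*

$$\mathbb E[f(c_i(t))]=a_{t-1}\qquad\text{and}\qquad a_t=a_{t-1}+\frac{\mathbb E[f(t)]-a_{t-1}}{2t}. \tag{3}$$

*Proof.* Conditioning on the choices before time $t$ fixes $f(1),\dots,f(t-1)$, so the first identity follows from (1). The arrival of $t$ adds $mf(t)+\sum_{i=1}^m f(c_i(t))$ to the degree-weighted sum. Taking expectations,

$$2mt\,a_t=2m(t-1)\,a_{t-1}+m\,\mathbb E[f(t)]+m\,a_{t-1}.$$

Dividing by $2mt$ gives the second identity. □

### 4.2 Proof of Theorem 3.2

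**Upper bound (a).** We count the $k$ oldest vertices as descendants of everyone, and apply the lemma to the remaining descendants. Let $m\ge2$, and set

$$\nu=\frac{m-1}{m+1},\qquad k=\lceil n^\nu\rceil,\qquad f(v)=|R(v)\setminus[k]|.$$

This is an arrival statistic, since $R(v)$ does not change after time $v$. For $t\le k$, we have $f(t)=0$ and $a_t=0$. For $t>k$, the relation $R(t)=\{t\}\cup\bigcup_iR(c_i(t))$ gives $f(t)\le1+\sum_i f(c_i(t))$, and so

$$\mathbb E[f(t)]\le1+m\,a_{t-1}. \tag{4}$$

Put $b_t=1+(m-1)a_t$, so that $b_k=1$. By (4), we have $\mathbb E[f(t)]-a_{t-1}\le b_{t-1}$. Hence (3) gives

$$b_t\le\Bigl(1+\frac{m-1}{2t}\Bigr)b_{t-1}\qquad(k<t\le n).$$

It follows that, for $k\le t\le n$,

$$b_t\le\exp\Bigl(\frac{m-1}2\sum_{j=k+1}^n\frac1j\Bigr)\le\Bigl(\frac nk\Bigr)^{(m-1)/2}\le n^{(1-\nu)(m-1)/2}=n^\nu .$$

Since $m\le2(m-1)$, inequality (4) now gives $\mathbb E[f(t)]\le2b_{t-1}\le2n^\nu$ for $t>k$. Thus, for every vertex $v$,

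$$\mathbb E\bigl[|R(v)|-1\bigr]\le(k-1)+\mathbb E[f(v)]\le3n^\nu.$$

Summing over $v$ in (2) yields $\mathbb E[X_n]\le3n^{1+\nu}=3n^{2m/(m+1)}$.

**Lower bound (b) and the tree case (c).** Let $m\ge1$. We follow only the first choice of each vertex. Define

$$h(1)=0,\qquad h(t)=1+h(c_1(t)),\qquad L_n=\sum_{v=1}^nh(v).$$

The path of first choices from $v$ to $1$ has $h(v)+1$ vertices. They all lie in $R(v)$, and they make up all of $R(v)$ when $m=1$. By (2),

$$X_n\ge L_n,\quad\text{with equality when }m=1. \tag{5}$$

Apply Lemma 4.1 to $f(v)=z^{h(v)}$, where $z>0$. Here $a_1=1$ and $\mathbb E[f(t)]=z\,a_{t-1}$, so $a_t=\bigl(1+\frac{z-1}{2t}\bigr)a_{t-1}$. Therefore

$$\mathbb E\bigl[z^{h(v)}\bigr]=z\prod_{j=2}^{v-1}\Bigl(1-\frac1{2j}+\frac z{2j}\Bigr)\qquad(2\le v\le n).$$

So, whatever the value of $m$, the variable $h(v)-1$ is distributed as a sum of independent Bernoulli variables with means $1/(2j)$, for $2\le j<v$. In particular, $\operatorname{Var}h(v)\le\frac12\log n$, and

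$$\mathbb E[L_n]=(n-1)+\sum_{j=2}^n\frac{n-j}{2j}=\frac n2\sum_{j=1}^n\frac1j-\frac12 .$$

The last expression is within $n/2$ of $\frac12n\log n$. By the triangle and Cauchy–Schwarz inequalities,

$$\mathbb E\bigl|L_n-\tfrac12n\log n\bigr|\le\frac n2+\sum_{v=1}^n\sqrt{\operatorname{Var}h(v)}\le\frac n2+n\sqrt{\tfrac12\log n}\le2n\sqrt{\log n}.$$

Markov's inequality gives

$$\Pr\bigl[\,|L_n-\tfrac12n\log n|>\varepsilon n\log n\bigr]\le\frac2{\varepsilon\sqrt{\log n}}.$$

Together with (5), this proves (b) and (c). □

## 5 CONCLUSIONS

The bounds of [7] on perfect pairs follow from a single recursion for degree-weighted averages. Applied to the number of descendants outside the oldest vertices, it gives the upper bound for $m\ge2$. Applied to the generating function of depth, it gives the lower bound and the exact constant for $m=1$.

For fixed $m\ge2$, the results of [5] for their variant suggest that $n^{2m/(m+1)}$ is the true order of $X_n$. We have not proved a matching lower bound, and the theorem of [7] does not assert one.

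## REFERENCES

[1] Albert-László Barabási and Réka Albert. 1999. Emergence of scaling in random networks. *Science* 286, 5439 (1999), 509–512.

[2] Fabian Burghart. 2026. Ancestries in random $d$-DAGs. arXiv:2606.30475.

[3] Robert P. Dobrow and Robert T. Smythe. 1996. Poisson approximations for functionals of random trees. *Random Structures & Algorithms* 9 (1996), 79–92.

[4] Svante Janson. 2023. The number of descendants in a random directed acyclic graph. arXiv:2302.12467.

[5] Svante Janson and Tiffany Y. Y. Lo. 2024. The number of descendants in a preferential attachment graph. Preprint. https://www2.math.uu.se/~svantejs/papers/sj391.pdf

[6] Tomasz Łuczak, Abram Magner, and Wojciech Szpankowski. 2018. Asymmetry and structural information in preferential attachment graphs. arXiv:1607.04102.

[7] Abram N. Magner, Jithin K. Sreedharan, Ananth Y. Grama, and Wojciech Szpankowski. 2018. TIMES: Temporal Information Maximally Extracted from Structures. In *WWW 2018: The 2018 Web Conference*. ACM. https://doi.org/10.1145/3178876.3186105

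[8] Hosam M. Mahmoud. 1992. Distances in random plane-oriented recursive trees. *Journal of Computational and Applied Mathematics* 41 (1992), 237–245.

[9] Dimbinaina Ralaivaosaona and Stephan Wagner. 2016. Additive functionals of $d$-ary increasing trees. In *Proceedings of the 27th International Conference on Probabilistic, Combinatorial, and Asymptotic Methods for the Analysis of Algorithms*. 1–12.

[10] Henning Sulzbach. 2014. On martingale tail sums for the path length in random trees. arXiv:1412.3508.
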